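# A SHORT PROOF OF DIRECTIONAL CONVERGENCE FOR GRADIENT DESCENT NEAR NON-ISOLATED MINIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent work has shown that, near a regular surface of minima, almost every trajectory of gradient descent (GD) approaches its limit along a fixed or an alternating direction, according to the learning rate. The existing proof builds coordinates from the Hessian eigenvectors and differentiates the whole trajectory with respect to its initial point. This work gives a short, self-contained proof that needs neither step. One estimate for scalar recurrences is used twice. Applied to a single trajectory, it yields the direction unless the convergence is exceptionally fast. Applied to the difference of two trajectories, it shows that each line in a fixed direction contains at most one exceptional initial point, and Fubini's theorem finishes the proof. Both learning-rate regimes are treated at once. Two of the original assumptions, distinct Hessian eigenvalues and preservation of null sets under preimages, are not needed.

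## 1 INTRODUCTION

Gradient descent (GD) with a constant learning rate $\eta>0$ minimizes a loss $f$ by iterating

$$x_{k+1}=F(x_k),\qquad F(x)=x-\eta\nabla f(x). \tag{1}$$

Classical theory explains when the loss decreases and how quickly the iterates approach a minimizer $x^*$ (Nesterov, 2003). A finer question concerns the direction of approach,

$$d_k=\frac{x_k-x^*}{\|x_k-x^*\|}. \tag{2}$$

Near an isolated minimum, Chen et al. (2026) proved that this direction settles for small learning rates and alternates along a line for large ones. In overparameterized models, however, minima often form surfaces. The paper *On the Asymptotic Behavior of Gradient Descent* (Anonymous, 2027) extends the result to that setting, where the limit and its Hessian both depend on the initialization. Its proof uses twelve lemmas. It constructs a smooth eigenvector frame and adapted coordinates, bounds the derivatives of all iterates, differentiates an infinite series to build a diffeomorphism, applies Sard's theorem, and ends with an invariant-cone argument.

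This work proves both of its theorems in full by a shorter route, in the original Euclidean coordinates:

- **Forward-invariance:** One GD step contracts the distance to the minimum set. This gives an explicit invariant neighborhood, convergence, and descent.
- **Convergence direction:** Linearizing a trajectory at its own limit gives its direction, unless it converges exceptionally fast. Two such fast trajectories cannot start from points that differ by a dominant eigenvector, so their initial points form a null set.

The comparison of two fast trajectories is the main simplification. Beyond calculus, the proof uses only the spectral theorem, Weyl's eigenvalue inequality, and Fubini's theorem.

## 2 RELATED WORK

For analytic gradient flows, the existence of a limiting direction is Thom's gradient conjecture, proved by Kurdyka et al. (2000). For GD near an isolated minimum, directional convergence was obtained by Chen et al. (2026) and independently by Bégout et al. (2026). The latter work assumes a nondegenerate Hessian with simple spectrum and draws on linearization theory at hyperbolic points. Non-isolated minima are not hyperbolic, since $DF$ has the eigenvalue $1$ there.

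The closest work is Anonymous (2027), which contains the only earlier proof known to us for a surface of minima. The statements reproved here are due to that paper, and three of its ideas are retained. The neighborhood is chosen so that quadratic errors decay faster than the dominant mode. That mode is normalized and its errors are summed. Finally, exceptional trajectories are recognized by their fast decay. Local linear convergence near such a surface is itself well known; see Rebjock and Boumal (2023).

The underlying techniques are classical. Lemma 6.1 is the scalar case of variation of constants, a standard tool for the asymptotics of difference equations (Coffman, 1964; Benzaid and Lutz, 1987). Expansions similar to equation 14 near hyperbolic equilibria appear in Agarwal and Pituk (2007). Comparing two trajectories with a prescribed decay rate is the uniqueness step in the theory of strong stable manifolds (Hirsch et al., 1977; Shub, 1987). Showing that an exceptional set is null because it lies in a graph is also the usual route to saddle avoidance (Lee et al., 2016; Cheridito et al., 2022; Muşat and Boumal, 2026).

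No result from these works is invoked below. A strong stable manifold at each minimizer would give an uncountable union of null sets, whose dependence on the minimizer would still have to be controlled. We instead compare trajectories with *different* limits directly, by averaging the Hessian over the segment between those limits.

## 3 A MOTIVATING THREE-DIMENSIONAL EXAMPLE

The following example is for illustration and is not used in the proofs. Let

$$f(u,v_1,v_2)=\tfrac12\left(e^{u}v_1^2+3v_2^2\right).$$

The minima form the $u$-axis, where the positive Hessian eigenvalues are $e^u$ and $3$. The GD map is

$$F(u,v_1,v_2)=\left(u-\tfrac{\eta}{2}e^uv_1^2,\ (1-\eta e^u)v_1,\ (1-3\eta)v_2\right).$$

For $\eta<2/3$ and an initial point near the origin, $v_1$ and $v_2$ decay geometrically. The remaining drift of $u$ toward its limit $u^*$ is quadratic in $v_1$, so it does not affect the direction. Two regimes appear:

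- If $\eta<1/2$, the positive factor $1-\eta e^{u^*}$ dominates. Then $d_k\to\pm(0,1,0)$, unless the trajectory starts in the plane $v_1=0$.
- If $1/2<\eta<2/3$, the negative factor $1-3\eta$ dominates. Then $(-1)^kd_k\to\pm(0,0,1)$, unless the trajectory starts in the plane $v_2=0$.

In each regime, the excluded trajectories converge faster than the others, and their initial points meet each line parallel to the dominant axis only once. For a general loss the excluded set has no explicit formula, but these two properties can be proved without one.

## 4 MAIN THEOREMS

Let $f\in C^2(\mathbb R^n)$ have a Lipschitz Hessian near $0$. Let $M$ be a regular surface (an embedded submanifold) of dimension $n-m$, where $1\le m\le n$, that contains $0$ and consists of local minima of $f$. Assume that $\nabla^2f(p)$ has rank $m$ for every $p\in M$, and write its nonzero eigenvalues as

$$0<\lambda_1(p)\le\cdots\le\lambda_m(p).$$

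Fix a learning rate $0<\eta<2/\lambda_m(0)$.

**Theorem 4.1** (Forward-invariance)**.** *There are an open neighborhood $\Omega$ of $0$ with $F(\Omega)\subset\Omega$ and a constant $C>0$ such that every trajectory starting in $\Omega$ converges to a point $x^*\in M$ and satisfies*

$$f(x_{k+1})\le f(x_k)-C\|\nabla f(x_k)\|^2\qquad(k\ge0).$$

**Theorem 4.2** (Convergence direction)**.** *The set $\Omega$ in Theorem 4.1 can be chosen so that the following hold for almost every $x_0\in\Omega$.*

*(a) If $\eta<\dfrac{2}{\lambda_1(0)+\lambda_m(0)}$, then $\lim_{k\to\infty}d_k$ exists.*

*(b) If $\dfrac{2}{\lambda_1(0)+\lambda_m(0)}<\eta<\dfrac{2}{\lambda_m(0)}$, then $\lim_{k\to\infty}(-1)^kd_k$ exists.*

*In either case the limit is an eigenvector of $\nabla^2f(x^*)$. If the $\lambda_i(0)$ are distinct, its eigenvalue is $\lambda_1(x^*)$ in case (a) and $\lambda_m(x^*)$ in case (b).*

These statements contain Theorems 4.1 and 4.2 of Anonymous (2027). That paper additionally assumes that $f\in C^\infty$, that $m>1$, that the $\lambda_i$ are distinct and bounded away from zero on $M$, and that preimages of null sets under $F$ are null.

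The idea behind Theorem 4.2 is as follows. The difference of two trajectories obeys an exact linear recurrence, whose matrix is the average of $DF$ over the segment joining the current iterates. These matrices are symmetric and converge geometrically. In an eigenbasis of their limit, each coordinate of the difference therefore satisfies a scalar recurrence with a small error. Comparing $x_k$ with the constant trajectory $x^*$ gives the direction, and comparing two fast trajectories shows that the exceptions are null. The complete proofs are in the Appendix.

## 5 CONCLUSION

Directional convergence of GD near a regular surface of minima follows from a distance contraction, a scalar recurrence, and Fubini's theorem. Each comparison of trajectories diagonalizes one fixed matrix, so repeated eigenvalues cause no difficulty. Trajectories that reach $M$ in finitely many steps are among the fast ones, so no assumption on preimages is required. The argument does use the rank condition, which supplies geometric decay, and the symmetry of $DF$. Degenerate minima and momentum methods would need further work.

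## APPENDIX

Sections 6.1 and 6.2 fix the notation and constants, and Section 6.3 gives the scalar estimate. Theorem 4.1 is proved in Section 6.4, and Theorem 4.2 in Sections 6.5 and 6.6.

## 6 PROOF OF THE GENERAL $n$-DIMENSIONAL THEOREMS

### 6.1 Setup

Define the symmetric matrices

$$J(x)=DF(x)=I-\eta\nabla^2f(x),\qquad J(x,y)=\int_0^1J\big(y+t(x-y)\big)\,dt.$$

Then $J(x,x)=J(x)$ and

$$F(x)-F(y)=J(x,y)(x-y). \tag{3}$$

Choose a closed ball $B$ centered at $0$ such that $M\cap B$ is compact and $J(\cdot)$ is $L$-Lipschitz on $B$ in the operator norm. For points of $B$,

$$\|J(x,y)-J(x',y')\|\le L\max\{\|x-x'\|,\|y-y'\|\}. \tag{4}$$

Since $\nabla f$ vanishes on $M$, each $p\in M$ is fixed by $F$, and $T_pM\subset\ker\nabla^2f(p)$. These two spaces have the same dimension and hence coincide. Thus $J(p)$ is the identity on $T_pM$ and has eigenvalues $1-\eta\lambda_i(p)$ on $(T_pM)^\perp$.

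Weyl's inequality says that corresponding ordered eigenvalues of symmetric matrices $P,Q$ differ by at most $\|P-Q\|$. It gives

$$|\eta\lambda_i(p)-\eta\lambda_i(0)|\le L\|p\|\qquad(p\in M\cap B). \tag{5}$$

### 6.2 Eigenvalues and Learning Rate

Let $a=\max_i|1-\eta\lambda_i(0)|$. The bound on $\eta$ gives $a<1$, and so $\|J(0)\|\le1$. Choose $\delta>0$, and then $\varepsilon>0$, such that

$$q:=a+\delta<1,\qquad 3nL\varepsilon\le\delta,\qquad \{\|x\|\le2\varepsilon\}\subset B. \tag{6}$$

Theorem 4.1 needs nothing more.

For Theorem 4.2, put $\mu=1-\eta\lambda_1(0)$ in case (a) and $\mu=1-\eta\lambda_m(0)$ in case (b). All the numbers $1-\eta\lambda_i(0)$ lie in $(-\mu,\mu]$ in case (a), and in $[\mu,-\mu)$ in case (b). Hence $\mu>0$ in case (a) and $\mu<0$ in case (b). In both cases $|\mu|=a\in(0,1)$, and every eigenvalue of $J(0)$ other than $1$ and $\mu$ has modulus less than $a$.

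Since $a^2<a$, we may take $\delta$ in equation 6 so small that these other eigenvalues have modulus at most $a-5\delta$ and

$$q^2\le b:=a-3\delta. \tag{7}$$

Call a real number $\nu$ *dominant* if $|\nu-\mu|\le\delta$. A dominant number has the sign of $\mu$ and satisfies

$$b+2\delta\le|\nu|<1. \tag{8}$$

By equation 5, if $p\in M$ and $\|p\|\le\varepsilon$, then each eigenvalue $\nu$ of $J(p)$ is of one of three types:

$$\nu=1,\qquad \nu\text{ is dominant},\qquad\text{or}\qquad|\nu|\le b-\delta. \tag{9}$$

### 6.3 A Scalar Estimate

**Lemma 6.1.** *Let $\beta>0$, $R\ge0$ and $\nu\in\mathbb R$. Suppose that a real sequence satisfies $|t_{k+1}-\nu t_k|\le\delta R\beta^k$ for all $k\ge0$.*

*(i) If $|\nu|\le\beta-\delta$ and $|t_0|\le R$, then $|t_k|\le R\beta^k$ for all $k\ge0$.*

*(ii) If $|\nu|\ge\beta+\delta$, then $c=\lim_{k\to\infty}\nu^{-k}t_k$ exists, and $|t_k-c\nu^k|\le R\beta^k$ for all $k\ge0$.*

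*Proof.* Part (i) follows by induction from $(\beta-\delta)R\beta^k+\delta R\beta^k=R\beta^{k+1}$. For part (ii),

$$\sum_{j\ge k}\left|\frac{t_{j+1}}{\nu^{j+1}}-\frac{t_j}{\nu^j}\right|\le\sum_{j\ge k}\frac{\delta R\beta^j}{|\nu|^{j+1}}=\frac{\delta}{|\nu|-\beta}\cdot\frac{R\beta^k}{|\nu|^k}\le\frac{R\beta^k}{|\nu|^k}.$$

So the limit $c$ exists, and the right side bounds $|\nu^{-k}t_k-c|$. □

### 6.4 Proof of Theorem 4.1

Write $\rho(x)=\operatorname{dist}(x,M)$, and let $\|x\|\le\varepsilon$. Since $0\in M$ and $M\cap B$ is compact, $x$ has a nearest point $p\in M$, with $\|x-p\|\le\varepsilon$ and $\|p\|\le2\varepsilon$. Minimality gives $x-p\perp T_pM$. By equations 3–6,

$$\|F(x)-p\|\le\|J(p)(x-p)\|+L\|x-p\|^2\le(a+2L\varepsilon+L\varepsilon)\rho(x)\le q\rho(x).$$

Consequently,

$$\rho(F(x))\le q\rho(x),\qquad\|F(x)-x\|\le2\rho(x). \tag{10}$$

Define

$$V(x)=\|x\|+\frac{2\rho(x)}{1-q},\qquad\Omega=\{x:V(x)<\varepsilon\}.$$

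The set $\Omega$ is open, contains $0$, and lies in the ball of radius $\varepsilon$. For $x\in\Omega$, equation 10 gives

$$V(F(x))\le\|x\|+2\rho(x)+\frac{2q\rho(x)}{1-q}=V(x),$$

so $F(\Omega)\subset\Omega$. For $x_0\in\Omega$, it also gives $\|x_{k+1}-x_k\|\le2q^k\rho(x_0)$. Hence $x_k$ converges to a point $x^*$ with $\|x^*\|\le\varepsilon$, and

$$\|x_k-x^*\|\le\frac{2\rho(x_0)}{1-q}\,q^k\le\varepsilon q^k. \tag{11}$$

The distance $\rho(x^*)$ is zero and is attained, so $x^*\in M$.

Finally, on the ball of radius $\varepsilon$ we have $J(x)\succeq-(a+L\varepsilon)I\succeq-qI$, that is, $\eta\nabla^2f(x)\preceq(1+q)I$. Taylor's formula on the segment from $x_k$ to $x_{k+1}$ yields

$$f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|^2+\frac{\eta(1+q)}2\|\nabla f(x_k)\|^2.$$

This proves the theorem with $C=\eta(1-q)/2$. □

### 6.5 Proof of Theorem 4.2, Part I: One Trajectory

Define the set of initial points of fast trajectories by

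$$S=\left\{x_0\in\Omega:\ \|x_k-x^*\|\le\sqrt n\,\varepsilon b^k\ \text{ for all }k\ge0\right\}. \tag{12}$$

We first prove the conclusions of the theorem for every $x_0\in\Omega\setminus S$.

By equations 3, 4 and 11, together with $L\varepsilon\le\delta$ and $q^2\le b$,

$$\|x_{k+1}-x^*-J(x^*)(x_k-x^*)\|\le L\|x_k-x^*\|^2\le\delta\varepsilon b^k. \tag{13}$$

Take an orthonormal eigenbasis $e_1,\dots,e_n$ of $J(x^*)$, with eigenvalues $\nu_1,\dots,\nu_n$. Apply Lemma 6.1 to $t_k=\langle e_i,x_k-x^*\rangle$, with $R=\varepsilon$ and $\beta=b$, in each of the three cases of equation 9:

- If $|\nu_i|\le b-\delta$, part (i) applies because $|t_0|\le\varepsilon$. It gives $|t_k|\le\varepsilon b^k$.
- If $\nu_i=1$, part (ii) gives the same bound, because $c=\lim t_k=0$.
- If $\nu_i$ is dominant, part (ii) gives a constant $c_i$ with $|t_k-c_i\nu_i^k|\le\varepsilon b^k$.

Together these bounds give

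$$\Big\|x_k-x^*-\sum_{i:\ \nu_i\text{ dominant}}c_i\nu_i^ke_i\Big\|\le\sqrt n\,\varepsilon b^k\qquad(k\ge0). \tag{14}$$

Since $x_0\notin S$, some $c_i$ is nonzero. Among the dominant $\nu_i$ with $c_i\ne0$, let $\nu$ have the largest modulus. All dominant numbers have the same sign and have modulus greater than $b$. Dividing equation 14 by $|\nu|^k$ therefore gives

$$\nu^{-k}(x_k-x^*)\longrightarrow w:=\sum_{i:\ \nu_i=\nu}c_ie_i\ne0.$$

In particular, the trajectory never reaches the fixed point $x^*$, so every $d_k$ is defined, and

$$(\operatorname{sign}\mu)^k\,d_k\longrightarrow\frac{w}{\|w\|}.$$

This is conclusion (a) when $\mu>0$ and conclusion (b) when $\mu<0$.

The vector $w$ is an eigenvector of $J(x^*)$, and hence of $\nabla^2f(x^*)$. If the $\lambda_i(0)$ are distinct, equation 5 shows that the only dominant eigenvalue of $J(x^*)$ is $1-\eta\lambda_1(x^*)$ in case (a) and $1-\eta\lambda_m(x^*)$ in case (b).

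### 6.6 Proof of Theorem 4.2, Part II: Two Trajectories

It remains to show that $S$ is null.

**Lemma 6.2.** *If $x_0,y_0\in S$ and $J(0)(x_0-y_0)=\mu(x_0-y_0)$, then $x_0=y_0$.*

*Proof.* Let $x^*$ and $y^*$ be the limits of the two trajectories, and put

$$z_k=x_k-y_k,\qquad z^*=x^*-y^*,\qquad A_k=J(x_k,y_k),\qquad A=J(x^*,y^*).$$

Equation 3 gives $z_{k+1}=A_kz_k$ and $Az^*=z^*$. Equations 4, 6 and 12 give

$$\|A_k\|\le\|J(0)\|+L\varepsilon\le1+\delta,\qquad\|A_k-A\|\le\sqrt n\,L\varepsilon b^k\le\frac{\delta b^k}{3\sqrt n}.$$

Thus $\|z_k\|\le(1+\delta)^k\|z_0\|$. Since $b(1+\delta)\le b+\delta$, it follows that

$$\|z_{k+1}-Az_k\|\le\delta\,\frac{\|z_0\|}{3\sqrt n}\,(b+\delta)^k. \tag{15}$$

Suppose that $z_0\ne0$. From an orthonormal eigenbasis of the symmetric matrix $A$, choose a vector $e$ with

$$|\langle e,z_0\rangle|\ge\frac{\|z_0\|}{\sqrt n}, \tag{16}$$

and let $\nu$ be its eigenvalue. Then

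$$|\nu-\mu|\,|\langle e,z_0\rangle|=|\langle e,(A-J(0))z_0\rangle|\le L\varepsilon\|z_0\|.$$

Hence $|\nu-\mu|\le\sqrt n\,L\varepsilon\le\delta$, so $\nu$ is dominant and satisfies equation 8.

Put $t_k=\langle e,z_k\rangle$. Since $Az^*=z^*$ and $\nu\ne1$, we have $e\perp z^*$. Both initial points lie in $S$, so

$$|t_k|=|\langle e,z_k-z^*\rangle|\le2\sqrt n\,\varepsilon b^k,$$

and therefore $\nu^{-k}t_k\to0$. By equations 8 and 15, Lemma 6.1(ii) applies with $\beta=b+\delta$ and $R=\|z_0\|/(3\sqrt n)$, and its constant $c$ is zero. At $k=0$ it gives

$$|\langle e,z_0\rangle|\le\frac{\|z_0\|}{3\sqrt n},$$

which contradicts equation 16. □

By equation 11, the map $x_0\mapsto x^*$ is a uniform limit of continuous maps on $\Omega$. Hence $S$ is closed in $\Omega$, and in particular measurable. Fix an eigenvector of $J(0)$ with eigenvalue $\mu$. By Lemma 6.2, every line parallel to it meets $S$ in at most one point. Fubini's theorem shows that $S$ has Lebesgue measure zero, which completes the proof of Theorem 4.2. □
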